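\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_b}

\title[The Ratio-type bound for alternating codes]{The optimal Ratio-type bound for alternating rank-metric codes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Abiad, Alfarano and Ravagnani showed that, for codes of $n\times n$ alternating matrices over $\F_q$ with minimum rank distance $4$, $6$ or $8$, the optimal Ratio-type eigenvalue bound equals the Singleton-like bound of Delsarte and Goethals. We give a short, self-contained proof that covers every $q$ and every minimum distance $2d$ with $4\le 2d\le n$. One induction on the degree of a polynomial both evaluates the bound and proves its optimality. The same inequality recovers the known optimum of Delsarte's linear program, so the two methods agree throughout this range.
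\end{abstract}

\maketitle

\section{Introduction}

How large can a code be if its minimum distance is prescribed? For alternating matrices with the rank distance, the classical upper bound is the Singleton-like bound, which Delsarte and Goethals \cite{DG} derived by Delsarte's linear programming (LP) method \cite{Del}.

Spectral graph theory offers a second approach. The Ratio-type bound of Abiad, Coutinho and Fiol \cite{ACF} turns a polynomial of degree at most $k$ into an upper bound on the $k$-independence number of a regular graph. The best choice is described by closed formulas for $k\le 3$ \cite{ACF,KN}, and by a linear program for $k$-partially walk-regular graphs \cite{Fiol}. Abiad, Alfarano and Ravagnani \cite[Propositions 3.15 and 3.16, Theorem 3.20]{AAR} proved that, on the alternating forms graph, the closed formulas return the Singleton-like bound for minimum distance $4$, $6$ and $8$. They substitute the eigenvalues into each formula in turn. For distance $8$ this takes a count of closed walks from the intersection array, an estimate to locate an index, and an expansion in powers of $q$ that depends on the parity of the matrix size. They observed the same agreement numerically for larger distances and asked for a proof.

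Two later papers are close to this question. Schmidt and Wei{\ss} \cite[Theorem 3.1(d)]{SW} determined the optimum of Delsarte's LP for alternating forms, among other schemes, by constructing primal and dual solutions from the $q$-hypergeometric eigenvalues of the scheme. Abiad, Khramova, Polak and Zullo \cite[Theorem 3.2]{AKPZ} proved that the two methods agree for unrestricted rank-metric codes. They evaluate the polynomial that vanishes at the smallest eigenvalues, and they take its optimality from the known optimum of Delsarte's LP. With the help of \cite{SW}, that argument can be carried over to alternating matrices. Thus the value of the bound can be deduced from the literature, and the contribution of this note is the proof.

We treat $n\times n$ alternating matrices and all minimum distances $2d$ with $4\le 2d\le n$ at once. The optimal polynomial is the analogue of the one in \cite{AKPZ}, that is, the classical Singleton polynomial of \cite{Del,DG}. The new step is Lemma~\ref{lem:key}: we subtract a line from an arbitrary competing polynomial, divide by a linear factor, and obtain the same problem in smaller degree. This needs no case distinction and no count of walks. It also uses no optimal codes, no LP duality and no earlier optimality theorem.

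Section~\ref{sec:prelim} fixes the notation and recalls the bounds. Section~\ref{sec:main} contains the whole proof, including a derivation of the spectrum, and recovers the three statements of \cite{AAR}. Section~\ref{sec:LP}, which is not needed for the main theorem, deduces the optimum of Delsarte's LP. Section~\ref{sec:end} collects some final remarks.

\section{Preliminaries}\label{sec:prelim}

We fix a prime power $q$ and an integer $n\ge 2$. We write $O$ for the zero matrix and $\R_k[x]$ for the space of real polynomials of degree at most $k$. Set
\[
D=\left\lfloor \frac n2\right\rfloor,\qquad b=q^2,\qquad c=q^{\frac{n(n-1)}{2D}},\qquad N=c^D=q^{\frac{n(n-1)}2}.
\]
For either parity of $n$ we have $\{b^D,c\}=\{q^n,q^{n-1}\}$. Hence $b^D\le qc\le (b-1)c$, and so
\begin{equation}\label{eq:ineq}
b^r-1<(b-1)c\qquad\text{for } 0\le r\le D.
\end{equation}

\subsection{Alternating Rank-Metric Codes}
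A square matrix $M$ is \textbf{alternating} if $M^\top=-M$ and its diagonal is zero. The $n\times n$ alternating matrices over $\F_q$ form a space $\Alt_n(\F_q)$ with $N$ elements. Each of them has even rank $2j$, and is congruent to the direct sum of $j$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and a zero block. Let $A_q(n,2d)$ be the largest size of a subset of $\Alt_n(\F_q)$ in which distinct elements differ by a matrix of rank at least $2d$.

\begin{theorem}[Singleton-like bound, \cite{DG}]
If $1\le d\le D$, then $A_q(n,2d)\le c^{D-d+1}$.
\end{theorem}

Fix a nontrivial additive character $\psi$ of $\F_q$. The characters of the additive group $\Alt_n(\F_q)$ are
\[
\chi_B(M)=\psi\Big(\sum_{i<j}B_{ij}M_{ij}\Big),\qquad B\in\Alt_n(\F_q).
\]

\subsection{Ratio-Type Bounds}

\begin{definition}
The \textbf{alternating forms graph} $\Gamma$ has vertex set $\Alt_n(\F_q)$, and two matrices are adjacent when their difference has rank $2$.
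\end{definition}

By the normal form above and the subadditivity of rank, the distance between $X$ and $Y$ in $\Gamma$ is $\frac12\rk(X-Y)$. So $A_q(n,2d)$ is the $(d-1)$-independence number of $\Gamma$.

Let $A$ be the adjacency matrix of $\Gamma$. Lemma~\ref{lem:spec} will show that it has $D+1$ distinct eigenvalues $\theta_0>\dots>\theta_D$, with multiplicities $\mu_0=1,\mu_1,\dots,\mu_D$. Translations are automorphisms of $\Gamma$, so for any polynomial $p$ the diagonal entries of $p(A)$ have a common value $W(p)$. Thus
\[
W(p)=\frac1N\tr p(A)=\frac1N\sum_{j=0}^D\mu_j\,p(\theta_j).
\]
Put $\lambda(p)=\min_{1\le j\le D}p(\theta_j)$. For $\Gamma$, the bound of \cite{ACF} reads as follows.

\begin{theorem}[Ratio-type bound, {\cite[Theorem 3.2]{ACF}}]\label{thm:ratio}
If $p\in\R_{d-1}[x]$ and $p(\theta_0)>\lambda(p)$, then
\[
A_q(n,2d)\le R(p):=N\,\frac{W(p)-\lambda(p)}{p(\theta_0)-\lambda(p)}.
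\]
\end{theorem}

The closed formulas for $d=2,3,4$ are due to Hoffman (see \cite{Hae}), to Abiad, Coutinho and Fiol \cite{ACF}, and to Kavi and Newman \cite{KN}, respectively. They are
\begin{equation}\label{eq:closed}
\begin{gathered}
N\frac{-\theta_D}{\theta_0-\theta_D},\qquad\qquad
N\frac{\theta_0+\theta_i\theta_{i-1}}{(\theta_0-\theta_i)(\theta_0-\theta_{i-1})},\\[1ex]
N\frac{\Delta-\theta_0(\theta_s+\theta_{s+1}+\theta_D)-\theta_s\theta_{s+1}\theta_D}{(\theta_0-\theta_s)(\theta_0-\theta_{s+1})(\theta_0-\theta_D)}.
\end{gathered}
\end{equation}
Here $\theta_i$ is the largest eigenvalue not exceeding $-1$, $\Delta=W(x^3)$, and $s$ is the largest index with
\[
\theta_s\ge\tau:=-\frac{\theta_0^2+\theta_0\theta_D-\Delta}{\theta_0(\theta_D+1)}.
\]
These formulas are known to give the best value of $R(p)$, but we shall not use that fact.

\subsection{Delsarte's Linear Program}
Call a function $\phi\colon\Alt_n(\F_q)\to\R$ \textbf{radial} if $\phi(M)$ depends only on $\rk M$, and let $\widehat\phi(B)=\sum_M\phi(M)\chi_B(M)$. If $\phi$ is radial, then $\widehat\phi$ is real and radial, and its transform is $N\phi$. Delsarte's LP \cite{Del,DG} for minimum distance $2d$ is the following problem over radial functions:
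\begin{equation}\label{eq:LP}
\boxed{
\begin{array}{ll}
\text{maximize} & \widehat\phi(O)=\sum_M\phi(M)\\[.5ex]
\text{subject to} & \phi\ge0,\quad \widehat\phi\ge0,\quad \phi(O)=1,\\[.5ex]
& \phi(M)=0\ \text{ if } 0<\rk M<2d.
\end{array}}
\end{equation}
The usual variables of the program are the sums $\beta_j=\sum_{\rk M=2j}\phi(M)$.

\section{The graph $\Gamma$ and its optimal Ratio-type bound}\label{sec:main}

The spectrum of $\Gamma$ is classical \cite{DG}; we include a derivation to keep the proof self-contained. Write $\gauss rj=\prod_{i=0}^{j-1}\frac{b^{r-i}-1}{b^{i+1}-1}$ for the Gaussian coefficient, and define the increasing affine function
\[
\ell(x)=\frac{c(x-1)-(b^D-1)}{b-1}.
\]

\begin{lemma}\label{lem:spec}
For $0\le j\le D$ we have
\[
\theta_j=\ell(b^{D-j}),\qquad \mu_j=\gauss Dj\prod_{i=0}^{j-1}(c-b^i).
\]
The $\theta_j$-eigenspace is spanned by the characters $\chi_B$ with $\rk B=2j$.
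\end{lemma}

\begin{proof}
Since $\Gamma$ is a Cayley graph, the characters form a basis of eigenvectors, and $\chi_B$ has eigenvalue $\theta(B)=\sum_{\rk M=2}\chi_B(M)$. For $u,v\in\F_q^n$ we have $\chi_B(uv^\top-vu^\top)=\psi(u^\top Bv)$. The matrix $uv^\top-vu^\top$ is zero for the $q(q^n+q^{n-1}-1)$ dependent pairs $(u,v)$, and it equals a given alternating matrix of rank $2$ for $|\mathrm{SL}_2(\F_q)|=q(b-1)$ pairs. Hence, if $\rk B=2j$,
\[
q(b^D+c-1)+q(b-1)\theta(B)=\sum_{u,v}\psi(u^\top Bv)=q^n|\ker B|=qc\,b^{D-j},
\]
which says that $\theta(B)=\ell(b^{D-j})$.

So $\mu_j$ is the number $\mu_j(n)$ of matrices of rank $2j$ in $\Alt_n(\F_q)$. For $j\ge1$, count the pairs $(B,u)$ with $\rk B=2j$ and $Bu\ne0$. By changes of basis, we may take $u$ to be the first unit vector ($q^n-1$ choices) and then the first row of $B$ to be $(0,1,0,\dots,0)$ ($q^{n-1}-1$ choices). The last $n-2$ entries of the second row are free, and $\rk B$ is $2$ plus the rank of the lower right block of size $n-2$. Therefore
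\[
(q^n-q^{n-2j})\,\mu_j(n)=(q^n-1)(q^{n-1}-1)\,q^{n-2}\,\mu_{j-1}(n-2).
\]
Iterating down to $\mu_0(n-2j)=1$ gives
\[
\mu_j=\prod_{i=0}^{j-1}\frac{q^{2i}(q^{n-2i}-1)(q^{n-2i-1}-1)}{q^{2i+2}-1}
=\prod_{i=0}^{j-1}\frac{(b^{D-i}-1)(c-b^i)}{b^{i+1}-1}.\qedhere
\]
\end{proof}

We now let the diameter vary while $b$ and $c$ stay fixed. For $0\le r\le D$ and $f\in\R[x]$, put
\[
S_r(f)=\sum_{j=0}^r f(b^{r-j})\gauss rj\prod_{i=0}^{j-1}(c-b^i),
\]
so that $\tr p(A)=S_D(p\circ\ell)$. We need two standard identities:
\begin{equation}\label{eq:S}
S_r(1)=c^r,\qquad\quad S_r\big((x-1)\,g(x/b)\big)=(b^r-1)\,S_{r-1}(g)\quad(r\ge1).
\end{equation}
The first is a polynomial identity in $c$, because for $c=b^m$ with $m\ge r$ it counts the $r\times m$ matrices over $\F_b$ by rank. The second holds term by term, since $(b^{r-j}-1)\gauss rj=(b^r-1)\gauss{r-1}j$. It is one step of the cancellation used in the proof of \cite[Theorem 3.2]{AKPZ}.

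The next lemma is the core of the proof.

\begin{lemma}\label{lem:key}
Let $0\le k\le r\le D$, and let $f\in\R_k[x]$ satisfy $f(b^i)\ge0$ for $0\le i<k$. Then
\[
S_r(f)\ge c^{r-k}f(b^r),
\]
with equality if and only if $f(b^i)=0$ for $0\le i<k$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ the claim is $S_r(1)=c^r$. For $k\ge1$, define $g\in\R_{k-1}[x]$ by
\[
f(x)=f(1)\,\frac{b-x}{b-1}+(x-1)\,g(x/b).
\]
Since $f(1)\ge0$, the first summand is nonpositive for $x\ge b$. Thus
\begin{equation}\label{eq:g}
(b^i-1)\,g(b^{i-1})\ge f(b^i)\qquad\text{for all } i\ge1,
\end{equation}
and in particular $g$ satisfies the hypothesis for $(k-1,r-1)$. On the other hand, Eqs.~\eqref{eq:S} and \eqref{eq:ineq} give $S_r(b-x)=(b-1)c^r-(b^r-1)c^{r-1}>0$. Using this with Eq.~\eqref{eq:S}, then the induction hypothesis, and then Eq.~\eqref{eq:g}, we obtain
\[
S_r(f)\ \ge\ (b^r-1)\,S_{r-1}(g)\ \ge\ c^{r-k}(b^r-1)\,g(b^{r-1})\ \ge\ c^{r-k}f(b^r).
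\]
The first inequality is tight exactly when $f(1)=0$. In that case Eq.~\eqref{eq:g} is an equality, so the third inequality is tight, and by induction the second is tight exactly when $f$ vanishes at $b,\dots,b^{k-1}$.
\end{proof}

Taking $r=D$ and $f=p\circ\ell$ turns this into a statement about $\Gamma$.

\begin{corollary}\label{cor:trace}
Let $0\le k\le D$. If $p\in\R_k[x]$ is nonnegative at the $k$ smallest distinct eigenvalues of $\Gamma$, then $\tr p(A)\ge c^{D-k}p(\theta_0)$, with equality if and only if $p$ vanishes at all of them.
\end{corollary}

Let $p_k(x)=(x-\theta_D)(x-\theta_{D-1})\cdots(x-\theta_{D-k+1})$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $4\le 2d\le n$. The minimum of the Ratio-type bound $R(p)$, over all $p\in\R_{d-1}[x]$ with $p(\theta_0)>\lambda(p)$, is the Singleton-like bound
\[
c^{D-d+1}=q^{\frac{n(n-1)}{2\lfloor n/2\rfloor}\left(\lfloor n/2\rfloor-d+1\right)}.
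\]
It is attained exactly when $p$ is a positive multiple of $p_{d-1}$ plus a constant.
\end{theorem}

\begin{proof}
Adding a constant to $p$ does not change $R(p)$, so we may assume that $\lambda(p)=0$. Then $p$ is nonnegative at $\theta_1,\dots,\theta_D$ and $R(p)=\tr p(A)/p(\theta_0)$. By Corollary~\ref{cor:trace} we have $R(p)\ge c^{D-d+1}$, with equality exactly when $p$ is a multiple of $p_{d-1}$. The multiple must be positive because $p(\theta_0)>0$. Finally, $p_{d-1}$ is admissible, since $\lambda(p_{d-1})=0<p_{d-1}(\theta_0)$.
\end{proof}

Fiol's LP \cite{Fiol} minimizes $\tr p(A)$ over the $p\in\R_{d-1}[x]$ that are nonnegative on the spectrum and have $p(\theta_0)=1$. By Corollary~\ref{cor:trace}, its optimum is also $c^{D-d+1}$, and its unique solution is $p_{d-1}/p_{d-1}(\theta_0)$.

The three results of \cite{AAR} follow at once from Theorem~\ref{thm:main} and the known optimality of the closed formulas. They can also be obtained without quoting that optimality, as follows.

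\begin{corollary}[{\cite[Propositions 3.15 and 3.16, Theorem 3.20]{AAR}}]
For $d\in\{2,3,4\}$ and $n\ge 2d$, the corresponding formula in Eq.~\eqref{eq:closed} equals the Singleton-like bound $c^{D-d+1}$.
\end{corollary}

\begin{proof}
We have $W(x)=0$, $W(x^2)=\theta_0$ and $W(x^3)=\Delta$. So the three formulas are $R(p_1)$, $R(p_2)$ and $R(p_3)$, provided that $i=D$ and $s=D-2$. The first condition holds because $\theta_D=-\frac{b^D-1}{b-1}\le-1$, while $\theta_{D-1}=c+\theta_D>0$ by Eq.~\eqref{eq:ineq}.

For the second, let $D\ge4$ and $h(x)=(\theta_0-x)(x-\theta_D)$. Then $\tau=W(xh)/W(h)$ is an average of $\theta_1,\dots,\theta_{D-1}$ with the positive weights $\mu_jh(\theta_j)$, so $\tau>\theta_{D-1}$. The cubic $(\theta_{D-2}-x)h(x)$ is nonnegative at the three smallest eigenvalues and vanishes at $\theta_0$. Corollary~\ref{cor:trace} gives $W\big((\theta_{D-2}-x)h\big)\ge0$, that is, $\tau\le\theta_{D-2}$. Hence $s=D-2$.
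\end{proof}

\section{Comparison with Delsarte's linear program}\label{sec:LP}

The optimum of the program \eqref{eq:LP} is known \cite[Theorem 3.1(d)]{SW}. We rederive it from Corollary~\ref{cor:trace}, so that the equivalence of the two methods does not rest on that result. Both the upper bound and the duality step below follow classical ideas of \cite{Del,DG}. Corollary~\ref{cor:trace} supplies the nonnegativity of the solution.

\begin{theorem}\label{thm:LP}
Let $4\le 2d\le n$. The optimum of Delsarte's LP \eqref{eq:LP} is $c^{D-d+1}$, and hence equals the optimal Ratio-type bound.
\end{theorem}

\begin{proof}
Let $0\le k\le D$, and recall that $\theta(B)$ is the eigenvalue of $\chi_B$. For $p\in\R_k[x]$, the function $g_p(M)=p(A)_{O,M}$ is radial, vanishes when $\rk M>2k$, and has transform $p\circ\theta$. By comparing dimensions, every radial function that vanishes on the ranks above $2k$ is such a $g_p$. For radial $\phi$ we have $\sum_B\phi(B)p(\theta(B))=\sum_M\widehat\phi(M)g_p(M)$, and also $\tr p(A)=Ng_p(O)$. So the following conditions on a radial function $\phi$ are equivalent:
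\begin{itemize}
\item[$(\mathrm a_k)$] $\widehat\phi(O)=N$, and $\widehat\phi(M)=0$ whenever $0<\rk M\le 2k$;
\item[$(\mathrm b_k)$] $\sum_B\phi(B)\,p(\theta(B))=\tr p(A)$ for all $p\in\R_k[x]$.
\end{itemize}

Let $L_j$ be the Lagrange basis polynomials for the $k+1$ nodes $\theta_j$ with $j=0$ or $j>D-k$. By interpolation, exactly one radial function $\phi_k$ satisfies $(\mathrm b_k)$ and vanishes when $0<\rk B\le2(D-k)$. Its value on each remaining rank $2j$ is $\tr L_j(A)/\mu_j$. Corollary~\ref{cor:trace} therefore gives $\phi_k\ge0$ and $\phi_k(O)=c^{D-k}$.

The function $\widehat{\phi_k}/c^{D-k}$ vanishes when $0<\rk M\le2k$. Its transform is $N\phi_k/c^{D-k}$, so it satisfies $(\mathrm a_{D-k})$. By uniqueness it equals $\phi_{D-k}$, and thus $\widehat{\phi_k}\ge0$.

Now take $k=d-1$. Then $\widehat{\phi_k}/N$ is feasible for \eqref{eq:LP}, with objective value $\phi_k(O)=c^{D-k}$. Conversely, if $\phi$ is feasible, then $\widehat\phi$ satisfies $(\mathrm a_k)$ and hence $(\mathrm b_k)$. As $\widehat\phi$ and $p_k\circ\theta$ are nonnegative,
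\[
\widehat\phi(O)\,p_k(\theta_0)\le\sum_B\widehat\phi(B)\,p_k(\theta(B))=\tr p_k(A)=c^{D-k}p_k(\theta_0).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:end}

Theorems~\ref{thm:main} and~\ref{thm:LP} show that the optimal Ratio-type bound, Delsarte's LP bound and the Singleton-like bound coincide for alternating codes whenever $4\le2d\le n$. This is the equivalence asked for in \cite{AAR}. It concerns the values of the bounds only, and makes no claim about the existence of codes attaining them.

The only estimate on the parameters used in Lemma~\ref{lem:key} is Eq.~\eqref{eq:ineq}, which amounts to $\theta_{D-1}>0$. The graph of $n\times m$ bilinear forms over $\F_q$, with $m\ge n$, has the spectrum in Lemma~\ref{lem:spec} with $(D,b,c)=(n,q,q^m)$ (see \cite[Eq.~(8)]{AKPZ}), and these parameters satisfy Eq.~\eqref{eq:ineq}. So the same induction also yields the optimal Ratio-type bound found in \cite{AKPZ}.

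\begin{thebibliography}{9}

\bibitem{AAR}
A.~Abiad, G.~N. Alfarano, and A.~Ravagnani.
Eigenvalue bounds and alternating rank-metric codes.
arXiv:2405.09254, 2024.

\bibitem{ACF}
A.~Abiad, G.~Coutinho, and M.~A. Fiol.
On the $k$-independence number of graphs.
\emph{Discrete Math.}, 342:2875--2885, 2019.

\bibitem{AKPZ}
A.~Abiad, A.~P. Khramova, S.~C. Polak, and F.~Zullo.
Semidefinite and linear programming bounds for sum-rank-metric codes and non-existence results.
arXiv:2604.27909, 2026.

\bibitem{Del}
P.~Delsarte.
An algebraic approach to the association schemes of coding theory.
\emph{Philips Res. Rep. Suppl.}, 10, 1973.

\bibitem{DG}
P.~Delsarte and J.-M. Goethals.
Alternating bilinear forms over $GF(q)$.
\emph{J. Combin. Theory Ser. A}, 19:26--50, 1975.

\bibitem{Fiol}
M.~A. Fiol.
A new class of polynomials from the spectrum of a graph, and its application to bound the $k$-independence number.
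\emph{Linear Algebra Appl.}, 605:1--20, 2020.

\bibitem{Hae}
W.~H. Haemers.
Interlacing eigenvalues and graphs.
\emph{Linear Algebra Appl.}, 226--228:593--616, 1995.

\bibitem{KN}
L.~C. Kavi and M.~Newman.
The optimal bound on the 3-independence number obtainable from a polynomial-type method.
\emph{Discrete Math.}, 346:113471, 2023.

\bibitem{SW}
K.-U. Schmidt and C.~Wei{\ss}.
The linear programming optimum for packings in classical association schemes.
arXiv:2508.12806, 2025.

\end{thebibliography}

\end{document}
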